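# Algebraic limits of value-iteration in finite Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In an undiscounted Markov Decision Problem with finitely many states and alternatives, the n-period value is a piecewise affine function of the terminal reward. We ask what this function can become in the limit, once n times the gain is subtracted. We show that every convex semialgebraic function is *exactly* such a limit, on any compact set near which it is analytic with a Hessian of locally constant rank. The terminal reward depends affinely on the argument of the function. In particular, a linear image of the set of attainable state distributions may converge to a Euclidean ball.

We also show that neither semialgebraicity nor the regularity assumption can be omitted, and that under White's condition a differentiable limit is affine.

KEY WORDS & PHRASES: *Markov Decision Problems; value-iteration; terminal reward; limit map; semialgebraic functions; domain of convergence.*

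## 1. INTRODUCTION AND SUMMARY

Consider a Markov Decision Problem (MDP) with states $\Omega=\{1,\dots,N\}$, finite sets of alternatives $K(i)$, rewards $q_i^k$ and transition probabilities $P_{ij}^k$. Its value-iteration operator on $E^N=\mathbb R^N$ is

$$Qx_i=\max_{k\in K(i)}\Big\{q_i^k+\sum_jP_{ij}^kx_j\Big\}.\tag{1.1}$$

Thus $Q^nx$ is the maximal expected reward over $n$ periods with terminal reward $x$. With $g^*$ the maximal gain rate vector, let $W$ be the set of $x$ for which

$$L(x)=\lim_{n\to\infty}\,[Q^nx-ng^*]\tag{1.2}$$

exists.

WHITE [16] gave a sufficient condition for $W=E^N$. SCHWEITZER & FEDERGRUEN found the exact condition [13] and proved that the convergence in (1.2) is always geometric [14]. They also showed in [14] that $W$ is closed and $L$ is Lipschitz continuous. The *values* of $L$ solve the optimality equation, whose solution set is a finite union of polyhedra and is well understood (cf. AKIAN & GAUBERT [1]).

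This paper asks *how $L(x)$ can depend on $x$*. For a single Markov chain the dependence is affine. In general $L$ is convex on convex subsets of $W$, and it is generated by repeating one piecewise affine map.

Call a function $f$ **realizable on** $C\subseteq E^d$ if there are a finite MDP, a state $i$ and an affine map $x:E^d\to E^N$ with

$$x(t)\in W\quad\text{and}\quad L(x(t))_i=f(t),\qquad t\in C.\tag{1.3}$$

Call a point **regular** for $f$ if, on some neighbourhood of it, $f$ is analytic and its Hessian has constant rank.

Our main result (th. 4.2) is that *a convex semialgebraic function on an open convex set is realizable on every compact set of regular points*. The regular points form a dense open set. The MDP can be taken to have zero rewards, rational transition probabilities and $W=E^N$. There are two geometric consequences.

- Every semialgebraic convex body whose boundary is analytic and positively curved is the limit of a linear image of the attainable state distributions of a finite MDP (cor. 4.3).
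- Within any given compact set, the zero set of any polynomial is an affine preimage of $W$ for some communicating MDP (cor. 4.4).

Three further results mark the scope of the theorem. Under White's condition a differentiable limit is affine (th. 5.1). There are entire functions, strongly convex on $[0,1]$, that are realizable on no subinterval (th. 5.2). Finally, the largest eigenvalue of a symmetric $3\times3$ matrix is realizable near a given matrix if and only if it is simple there (th. 6.2). The last two results rest on geometric convergence.

The closest earlier work we know concerns approximation. HUNDRIESER, KONG & SCHMIDT-HIEBER [10] approximate $t^2$ and higher monomials at a geometric rate by networks of maxima and nonnegative combinations. They also treat power series with nonnegative coefficients. Their networks may change from layer to layer and may reread the input. Here a single layer with stochastic weights is repeated, and th. 4.2 gives error $O(4^{-n})$ for every function it covers, in any dimension.

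SCHEIDERER [12] showed that the bodies in cor. 4.3 are second-order cone representable. By BEN-TAL & NEMIROVSKI [4], such cones have small approximating linear programs. These programs vary with the accuracy and need not be dynamic programs. Limit sets of attainable distributions are studied by HARTFIEL [8].

Section 2 collects the known facts that we use. In section 3 we construct an MDP whose limit map maximizes polynomials. Section 4 derives the main result. Sections 5 and 6 contain the three limitations.

## 2. NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, $\underline 1$ for the vector of ones, and $P_i^kx=\sum_jP_{ij}^kx_j$. The operator $Q$ is monotone, convex and nonexpansive in $\|\cdot\|$, and $Q(x+c\underline 1)=Qx+c\underline 1$.

The MDP's of sections 3 and 4 are built to satisfy:

**(H):** all rewards are zero, all transition probabilities are rational, and some policy has a strictly positive transition matrix.

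**LEMMA 2.1** (cf. [13], [14]).

(a) *For every MDP there is an integer $J\ge1$ such that $Q^{nJ}x-nJg^*$ converges for all $x$.*

(b) *Let $x\in W$ and $v=L(x)$. Put $a_i^k=P_i^kg^*-g_i^*$ and $b_i^k=q_i^k-g_i^*+P_i^kv-v_i$. Then $a_i^k\le0$ and $\max\{b_i^k\mid k\in K(i),\,a_i^k=0\}=0$ for each $i$.*

(c) *For each $x\in W$, the error in (1.2) is $O(\theta^n)$ for some $\theta<1$.*

(d) *Under* (H), *$W=E^N$ and every $L(x)$ is a multiple of $\underline 1$.*

Part (a) is from [13]. Parts (b), (c) and (d) are contained in (2.3), lemma 2.2, th. 4.2 and lemma 5.1 of [14]; condition (H) implies the condition (H1) used there.

A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities. An analytic semialgebraic map is a *Nash map*. A semialgebraic function on an open set is Nash on a dense open subset, and derivatives of Nash functions are Nash (cf. [5]). Since the rank of the Hessian is lower semicontinuous, the regular points are open and dense.

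We need the local form of a theorem of ARTIN & MAZUR ([2]; cf. [5], th. 8.4.4).

**LEMMA 2.2.** *Let $y(\sigma)$ be a Nash map defined near $\sigma=0$. There is a Nash map $z(\sigma)$ near $0$ whose first components are $y(\sigma)$, and a polynomial map $G(\sigma,z)$ with as many components as $z$, such that $G(\sigma,z(\sigma))=0$ and $\partial G/\partial z$ is invertible at $(0,z(0))$.*

## 3. MAXIMIZING POLYNOMIALS BY VALUE-ITERATION

Three states already suffice for a curved limit.

**EXAMPLE 1.** All rewards are zero.

| $i$ | $k$ | $P^k_{i1}$ | $P^k_{i2}$ | $P^k_{i3}$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 0 | 0 |
| 1 | 2 | 0 | 1 | 0 |
| 2 | 1 | 1/2 | 1/4 | 1/4 |
| 3 | 1 | 1/2 | 0 | 1/2 |

Fix $t\in[0,1]$ and put $T_a=t^2-(t-a)^2$. With $c=(a+b)/2$ one checks that

$$Q\big(T_a,\;T_b,\;T_b+(a-b)^2\big)=\big(\max(T_a,T_b),\;T_c,\;T_c+(a-b)^2/4\big).$$

If $t$ lies between $a$ and $b$, it lies between $c$ and the nearer of the two. So value-iteration locates $t$ by bisection. Starting from $a=0$, $b=1$ gives $L(0,\,2t-1,\,2t)=t^2\underline 1$. This is a stationary relative of the approximations of $t^2$ in [10] and [17].

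For general polynomials we use de Casteljau's subdivision of the Bernstein form (cf. [11]). Fix $m,D\ge1$ and let $I=[0,1]^m$. Let $\mathcal P$ be the space of polynomials on $E^m$ of degree at most $D$ in each variable.

A *cell* of level $n$ is a cube $\Delta=h(a+I)$ with side $h=2^{-n}$ and *index* $a\in\{0,\dots,2^n-1\}^m$. Its *children* $\Delta_e$, $e\in\{0,1\}^m$, are the cells of level $n+1$ with indices $2a+e$. For $p\in\mathcal P$, define the vector $B(p,\Delta)$ by

$$p(h(a+\sigma))=\sum_{j\in\{0,\dots,D\}^m}B(p,\Delta)_j\prod_{\nu=1}^m\binom{D}{j_\nu}\sigma_\nu^{j_\nu}(1-\sigma_\nu)^{D-j_\nu}.$$

Every value of $p$ on $\Delta$ is a convex combination of these coefficients. If $p$ is affine, then $B(p,\Delta)_j=p(s_j)$, where $s_j=h(a+j/D)\in\Delta$. Moreover

$$B(p,\Delta_e)=A^eB(p,\Delta)\tag{3.1}$$

for fixed rational *stochastic* matrices $A^e$. For $m=1$ these are $A^0_{jk}=2^{-j}\binom jk$ and $A^1_{jk}=A^0_{D-j,D-k}$. In general they are Kronecker products of these two.

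Equation (3.1) suggests taking $j$ as the state and $e$ as the alternative. But the maximum in (1.1) is taken separately in each state, so it would mix coefficients belonging to different cells. We shall prevent this by storing competing cells in different states.

Let $\kappa\ge1$ and $M\in\mathbb R$. Call $p\in\mathcal P$ **$(\kappa,M)$-peaked** if its partial derivatives of order at least two are bounded in absolute value by $\kappa$ on $I$, and there is a point $s^*\in E^m$, not necessarily in $I$, with

$$p(s)\le M-\|s-s^*\|^2/\kappa,\qquad\|\nabla p(s)\|\le\kappa\|s-s^*\|,\qquad s\in I.\tag{3.2}$$

**LEMMA 3.1.** *There are positive constants $c,H,\rho$, depending only on $m,D,\kappa$, with the following property. Let $p$ be $(\kappa,M)$-peaked, and call a cell $\Delta$ of side $h$* live *if $\max_jB(p,\Delta)_j>M-Hh^2$. Then:*

(a) *$\max_jB(p,\Delta)_j\le M+ch^2$ for every cell.*

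(b) *$\min_jB(p,\Delta)_j\ge M-2Hh^2$ for every live cell.*

(c) *The indices of two live cells of the same level are at distance at most $\rho$.*

(d) *The parent of a live cell is live.*

**PROOF.** Subtract from $p$ its first-order Taylor polynomial at $ha$. The remainder, as a polynomial in $\sigma$, has coefficients $O(\kappa h^2)$. Hence, for some $c=c(m,D,\kappa)$,

$$|B(p,\Delta)_j-p(s_j)|\le ch^2.\tag{3.3}$$

This proves (a).

If $\Delta$ is live, (3.2) and (3.3) give $\|s_j-s^*\|^2\le\kappa(H+c)h^2$ for some $j$. So all of $\Delta$ lies within distance $Rh$ of $s^*$, where $R=1+\sqrt{\kappa(H+c)}$. This proves (c) with $\rho=2R$.

By the gradient bound in (3.2), two coefficients of a live cell differ by at most $(m\kappa R+2c)h^2$. Since $R=O(\sqrt H)$, we can choose $H$ with $m\kappa R+2c\le H$. This proves (b).

Finally, by (3.1) the largest coefficient of a parent is at least that of its child, and the parent's threshold is lower. This proves (d). □

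**THEOREM 3.2.** *Fix $m,D,\ell$ and $\kappa$. There are an MDP satisfying* (H) *and a linear map $X:\mathcal P^\ell\to E^N$ with the following property. Let $p=(p_1,\dots,p_\ell)$ and $M=\max_l\max_{s\in I}p_l(s)$. If every $p_l$ is $(\kappa,M)$-peaked, then:*

(a) *$0\le\max_iQ^nX(p)_i-M\le c\,4^{-n}$ for all $n\ge0$.*

(b) *$L(X(p))=M\underline 1$.*

**PROOF.** Choose $r\ge1$ so large that

$$2^{r-1}>\rho\qquad\text{and}\qquad\big((\rho+1)2^{-r}\big)^m(H+c)\le H/2.\tag{3.4}$$

The *colour* of a cell is its index modulo $2^r$. The states are the triples $(l,\gamma,j)$, where $1\le l\le\ell$, $\gamma$ is a colour and $j\in\{0,\dots,D\}^m$.

In state $(l,\gamma,j)$, let $e\in\{0,1\}^m$ be $\gamma$ modulo 2. There are two kinds of alternative:

- Choose a colour $\gamma'$ with $2\gamma'+e\equiv\gamma\pmod{2^r}$, and move to $(l,\gamma',k)$ with probability $A^e_{jk}$.
- *Restart*, i.e. move to a uniformly distributed state.

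All rewards are zero, and the policy that always restarts shows that (H) holds. Put $X(p)(l,\gamma,\cdot)=B(p_l,\Delta)$, where $\Delta$ is the unique cell of level $r$ and colour $\gamma$.

For $n\ge r$ write $x^n=Q^{n-r}X(p)$. We claim that for all $l$ and $\gamma$:

(i) if $p_l$ has a live cell $\Delta$ of level $n$ and colour $\gamma$, then $x^n(l,\gamma,\cdot)=B(p_l,\Delta)$;

(ii) otherwise $x^n(l,\gamma,j)\le M-H4^{-n}$ for all $j$.

The cell in (i) is unique by lemma 3.1(c). For $n=r$ the claim holds by definition. Assume it for $n$, and fix $l$ and $\gamma$.

For each polynomial, at most $(\rho+1)^m$ of the $2^{rm}$ colours belong to live cells of level $n$. By lemma 3.1(a) and (3.4), the average of the components of $x^n$ is therefore at most

$$M-\tfrac12H4^{-n}=M-2H4^{-(n+1)}.\tag{3.5}$$

So restarting yields at most (3.5). By (ii), the same is true of each alternative $\gamma'$ that is not the colour of a live cell of $p_l$ at level $n$.

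The available colours $\gamma'$ are congruent modulo $2^{r-1}$. By lemma 3.1(c) and (3.4), at most one of them is the colour of such a live cell $\Delta$. If there is one, that alternative yields $B(p_l,\Delta_e)_j$ by (3.1), and $\Delta_e$ has colour $\gamma$.

Suppose $p_l$ has a live cell of level $n+1$ and colour $\gamma$. By lemma 3.1(d), it is this $\Delta_e$. By lemma 3.1(b), each of its coefficients is at least (3.5). Hence the same alternative is optimal *for every* $j$, and (i) follows. If there is no such cell, every alternative yields at most $M-H4^{-(n+1)}$, and (ii) follows. This proves the claim.

The claim and lemma 3.1(a) give $\max_ix^n_i\le M+c4^{-n}$. A cell on which some $p_l$ attains $M$ has a coefficient at least $M$. It is therefore live, and (i) gives $\max_ix_i^n\ge M$. This proves part (a). Part (b) follows from lemma 2.1(d). □

**EXAMPLE 2.** For $1\le t\le4$, the cubic $p_t(s)=\frac12[3t(1+s)-(1+s)^3]$ has maximum $t^{3/2}$ on $[0,1]$ and is $(6,t^{3/2})$-peaked. So $t^{3/2}$ is realizable on $[1,4]$. At $t=2$ all data, including the terminal reward, are rational, and the limit is $2\sqrt2\cdot\underline1$.

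## 4. THE REALIZATION THEOREM

Throughout this section $f$ is convex and semialgebraic on an open convex set $O\subseteq E^d$, and $C\subset O$ is a compact set of regular points. We speak of the *homogeneous case* when $O=E^d$ and $f(t)=\max_{y\in\mathcal K}y\cdot t$ for a compact convex set $\mathcal K$ with non-empty interior.

A convex function is the maximum of its tangent planes. These depend algebraically on the point of contact, whereas th. 3.2 requires polynomials. The next lemma closes this gap with one Newton step and a quadratic penalty, in the manner of FLETCHER's exact penalty function [7].

**LEMMA 4.1.** *Fix $t_0\in C$. For every sufficiently large $m$ there are a constant $\kappa$ and a polynomial $p_t(s)$, $s\in E^m$, with coefficients affine in $t$, such that:*

(a) *$p_t$ is $(\kappa,f(t))$-peaked for all $t\in C$.*

(b) *$\max_Ip_t=f(t)$ for all $t\in C$ close enough to $t_0$.*

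*In the homogeneous case the coefficients can be taken linear in $t$.*

**PROOF.**

I) *Tangent planes.* Let $S$ be the range of the Hessian of $f$ at $t_0$. For small $\sigma\in S$ put

$$\varphi(\sigma,t)=f(t_0+\sigma)+\nabla f(t_0+\sigma)\cdot(t-t_0-\sigma).$$

By convexity, $\varphi(\sigma,t)\le f(t)$ on $O$.

By the constant rank theorem, $\nabla f$ maps a neighbourhood of $t_0$ into a manifold of dimension $\dim S$. The map $\sigma\mapsto\nabla f(t_0+\sigma)$ is a local diffeomorphism into this manifold. Points at which a convex function has equal gradients have the same tangent plane. Consequently:

(4.1) for $t$ near $t_0$ we have $f(t)=\varphi(\sigma(t),t)$, where $\sigma(t)\to0$ as $t\to t_0$.

Let $F=\{t\in C\mid\varphi(0,t)=f(t)\}$, and let $\Theta(t)=-\nabla^2_\sigma\varphi(0,t)$. We show that

(4.2) $\Theta(t)$ is positive definite for all $t\in F$.

The matrix $\Theta(t_0)$ is the Hessian of $f$ at $t_0$ restricted to $S$, so it is positive definite. Let $t\in F$, $t\ne t_0$. The nonnegative convex function $f-\varphi(0,\cdot)$ vanishes on the segment $[t_0,t]$. Being analytic near $t$, it also vanishes at a point $t'$ slightly beyond $t$ on the same line. Thus $\sigma=0$ maximizes $\varphi(\cdot,t')$, and $\Theta(t')$ is positive semidefinite. Since $\Theta$ is affine and $t$ lies strictly between $t_0$ and $t'$, (4.2) follows.

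II) *Passage to a polynomial.* Apply lemma 2.2 to the coefficient vector $y(\sigma)$ of the affine function $\varphi(\sigma,\cdot)$. Adjoin to $z$ a variable $u$, and to $G$ the component $u\det(\partial G/\partial z)-1$. On the graph of the enlarged $z(\sigma)$, the enlarged Jacobian has determinant $u^{-2}$. By Cramer's rule, there is thus a *polynomial* matrix $\Gamma(\sigma,z)$ that equals $(\partial G/\partial z)^{-1}$ on this graph. By adjoining further variables with the equations that they vanish, we can give $s=(\sigma,z)$ any sufficiently large dimension $m$.

Put $s_0=(0,z(0))$ and $\zeta=z-z(\sigma)$. Near $s_0$, Taylor's formula gives

$$z-\Gamma(s)G(s)=z(\sigma)+O(\|\zeta\|^2),\qquad\|G(s)\|_2\ge c_1\|\zeta\|,\tag{4.3}$$

with $c_1>0$. Let $\psi(s,\cdot)$ be the affine function whose coefficients are the first components of $z-\Gamma G$, in place of $y(\sigma)$.

In general put $w(t)=1$. In the homogeneous case $\varphi(\sigma,t)=\nabla f(t_0+\sigma)\cdot t$, so we omit the constant coefficient and $\psi$ is linear in $t$. There we put $w(t)=(\nabla f(t_0)-y_0)\cdot t$, with $y_0$ interior to $\mathcal K$. On $F$ this equals $f(t)-y_0\cdot t$, which is positive because the origin is not regular.

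In both cases, $w$ is bounded below by a positive constant on a relatively open neighbourhood $F'$ of $F$ in $C$. Define

$$p_t(s)=\psi(s,t)-\Lambda\,w(t)\,\|G(s)\|_2^2.$$

Then

$$p_t(\sigma,z(\sigma))=\varphi(\sigma,t)\qquad\text{for all }t.\tag{4.4}$$

By (4.3) we can fix $\Lambda$ so large that, for $s$ near $s_0$,

$$p_t(s)\le\varphi(\sigma,t)-\|\zeta\|^2\le f(t),\qquad t\in F'.\tag{4.5}$$

III) *Uniformity on $C$.* For $t\in F$, (4.2), (4.4) and (4.5) show that $\nabla p_t(s_0)=0$ and that the Hessian of $p_t$ at $s_0$ is negative definite. The set $F$ is compact. After shrinking $F'$, the $p_t$ with $t\in F'$ are therefore uniformly strongly concave on a closed cube $I_0$ centred at $s_0$, on which (4.5) holds.

Shrink $F'$ once more, making $\nabla p_t(s_0)$ so small that $p_t$ attains its maximum over $I_0$ at an interior point $s^*(t)$. By (4.5), $p_t(s^*(t))\le f(t)$. So (3.2) holds on $I_0$, with $M=f(t)$ and a constant independent of $t\in F'$.

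On the compact set $C\setminus F'$ we have $p_t(s_0)=\varphi(0,t)<f(t)$. Hence there are $\eta>0$ and a cube $I_1\subseteq I_0$ centred at $s_0$ on which $p_t\le f(t)-\eta$ for all such $t$.

Rescale $s$ so that $I_1$ becomes $I$. For $t\in F'$ this only changes the constant in (3.2). For $t\in C\setminus F'$ take $s^*=-\underline 1$. Then $1\le\|s-s^*\|\le2$ on $I$, and (3.2) holds for large $\kappa$. All derivatives of $p_t$ are bounded on $I$, uniformly in $t\in C$. This proves (a). Part (b) follows from (a), (4.1) and (4.4). □

**THEOREM 4.2** (Realization theorem). *Let $f$ be convex and semialgebraic on an open convex subset of $E^d$, and let $C$ be a compact set of regular points. There are an MDP satisfying* (H) *and an affine map $x$ such that:*

(a) *$L(x(t))=f(t)\underline 1$ for all $t\in C$.*

(b) *$0\le\max_iQ^nx(t)_i-f(t)=O(4^{-n})$, uniformly on $C$.*

*In the homogeneous case $x$ can be taken linear.*

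**PROOF.** Finitely many of the neighbourhoods in lemma 4.1(b) cover $C$. Adjoining vanishing variables as in part II) only subtracts a multiple of $w(t)$ times their sum of squares from $p_t$. If these variables range over a small enough cube about $0$, this preserves (a) and leaves the neighbourhood in (b) unchanged. So the corresponding polynomials $p_{1,t},\dots,p_{\ell,t}$ can be given common $m$, $D$ and $\kappa$.

For every $t\in C$ they are all $(\kappa,f(t))$-peaked, and the largest of their maxima over $I$ is $f(t)$. Apply th. 3.2 with $x(t)=X(p_{1,t},\dots,p_{\ell,t})$. □

**COROLLARY 4.3.** *Let $\mathcal K\subset E^d$, $d\ge2$, be a compact convex semialgebraic set with non-empty interior, whose boundary is an analytic hypersurface of positive Gaussian curvature. There are an MDP satisfying* (H) *and vectors $a_1,\dots,a_N\in E^d$ such that, for every initial state $i$, the polytopes*

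$$\mathcal K_{n,i}=\Big\{\sum_j\mu_ja_j\;\Big|\;\mu\text{ is the distribution of the state at time }n\text{ under some randomized policy}\Big\}$$

*converge to $\mathcal K$ in the Hausdorff metric. Policies here may depend on time.*

**PROOF.** The Gauss map of $\mathcal K$ is an analytic diffeomorphism onto the unit sphere. So away from the origin, the support function $f$ is analytic with a Hessian of rank $d-1$. Apply th. 4.2 with $C$ the unit sphere, and write $x(t)_j=a_j\cdot t$. By positive homogeneity, $Q^nx(t)_i\to f(t)$ for all $t$. The left side is the support function of $\mathcal K_{n,i}$, and pointwise convergence of support functions implies Hausdorff convergence. □

In particular, the Euclidean norm is realizable on all of $E^d$.

For a single Markov chain $W$ is an affine subspace. With decisions it can be far from polyhedral.

**COROLLARY 4.4.** *Let $\Phi$ be a polynomial on $E^d$ and let $C\subset E^d$ be any compact set. There are an MDP with zero rewards in which all states communicate, and an affine map $\tilde x$, such that for $t\in C$*

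$$\tilde x(t)\in W\iff\Phi(t)=0.$$

**PROOF.** For large $\Lambda$, the function $f(t,\tau)=\tau\Phi(t)+\Lambda(\|t\|_2^2+\tau^2)$ has a positive definite Hessian on an open ball containing $C\times\{-1,1\}$. Take $Q$ and $x(t,\tau)$ from th. 4.2 for this compact set.

On two copies of $\Omega$, consider the operator $\tilde Q(x,x')=(Qx',Qx)$. By (H), all states communicate. The even iterates tend to $(L(x),L(x'))$ and the odd ones to $(L(x'),L(x))$. So $\tilde x(t)=(x(t,1),x(t,-1))$ gives convergence exactly when $f(t,1)-f(t,-1)=2\Phi(t)$ vanishes. □

## 5. WHITE'S CONDITION; NON-ALGEBRAIC FUNCTIONS

We first show that (H) cannot be replaced by the condition of WHITE [16]. That condition requires a state $j_0$, an integer $u\ge1$ and a number $\alpha\in(0,1)$ such that, from every state and under every sequence of policies, $j_0$ is occupied after $u$ steps with probability at least $\alpha$.

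**THEOREM 5.1.** *Under White's condition, let $x$ be affine and suppose $t\mapsto L(x(t))_i$ is differentiable on an open convex set. Then it is affine on that set.*

**PROOF.** We use the standard reduction to a discounted problem. The operator $Rx=Q^ux-\alpha x_{j_0}\underline 1$ is a maximum of affine maps whose matrices are nonnegative with row sums $1-\alpha$. It is therefore a monotone convex contraction; let $z$ be its fixed point. By induction,

$$Q^{un}x=R^nx+\alpha\sum_{k<n}(R^kx)_{j_0}\underline 1.$$

Taking $x=z$ gives $ug^*=\alpha z_{j_0}\underline 1$. Hence

$$L(x)_i=z_i+\alpha\sum_{k\ge0}\big[(R^kx)_{j_0}-z_{j_0}\big].$$

Along $x(t)$, each term is convex and piecewise affine, and the sum of the other terms is convex. If a sum of two finite convex functions is differentiable, so is each of them. Each term is therefore affine, and so is the sum. □

Next we show that "semialgebraic" cannot be replaced by "analytic".

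**THEOREM 5.2.** *Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[0,1]$, and put $f(t)=t^2+\sum_k\xi_kt^k/k!$. Then $f$ is entire and $f''\ge2$ on $[0,1]$. With probability one, $f$ is realizable on no subinterval of $[0,1]$ of positive length.*

**PROOF.** Fix $N$, the sets $K(j)$, a state $i$ and an integer $c\ge2$. Regard $P$, $q$, $g^*$ and the coefficients of $x$ as $\nu$ real parameters. Fix distinct rationals $t_0,\dots,t_\nu\in[0,1]$.

Consider those data whose parameters are bounded by $c$ and for which, for all $l$ and $n$, we have $x(t_l)\in W$ and

$$\|Q^nx(t_l)-ng^*-L(x(t_l))\|\le c(1-1/c)^n.$$

Let $A\subset E^{\nu+1}$ be the set of the resulting vectors $(L(x(t_l))_i)_{l=0}^\nu$.

The operator $Q$ is nonexpansive and $\|Q^kx(t_l)\|=O(k+1)$. So changing the data by $\varepsilon$ changes $Q^nx(t_l)-ng^*$ by $O(n^2\varepsilon)$. Taking $n$ of order $\log(1/\varepsilon)$, we can cover $A$ by $O(\varepsilon^{-\nu})$ cubes of side $O(\varepsilon\log^2(1/\varepsilon))$. Hence $A$ is a null set.

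Given the $\xi_k$ with $k>\nu$, the vector $(f(t_l))_l$ is an invertible affine image of $(\xi_0,\dots,\xi_\nu)$. It therefore lies in $A$ with probability zero. There are only countably many sets $A$. By lemma 2.1(c), a function realizable on an interval has its vector of values in one of them. □

## 6. THE LARGEST EIGENVALUE

In this section we show that the regularity assumption in th. 4.2 cannot be omitted. We first make lemma 2.1(c) locally uniform.

**LEMMA 6.1.** *For every MDP and every $x^0\in W$ there are $c$ and $\theta<1$ such that $\|Q^nx-ng^*-L(x)\|\le c\theta^n$ for all $n$ and all $x\in W$ near $x^0$.*

**PROOF.**

I) Let $Uy_i=\max_kP_i^ky$ be an operator with zero rewards such that $U^\infty y=\lim U^ny$ exists for all $y$. Let $Z$ be its cone of fixed points.

The space is covered by finitely many polyhedral cones on which $U$ is linear. HOFFMAN's theorem [9] bounds the distance to a non-empty polyhedron by a multiple of the violation of its constraints. Applied on each cone, it gives a constant $c_0>0$ with

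$$\operatorname{dist}(y,Z)\le c_0\|Uy-y\|,\qquad y\in E^N.\tag{6.1}$$

For $z\in Z$ put $\beta(z)_i^k=\max(P_i^kz-z_i,\,-2)$. The set $\beta(Z)$ is a bounded finite union of polyhedra, hence compact. Define $U_\beta y_i=\max_k\{\beta_i^k+P_i^ky\}$. Then

$$U(z+y)-z=U_{\beta(z)}y,\qquad\|y\|\le1.$$

Indeed, in each state some alternative has $\beta_i^k=0$ and yields at least $-1$. A truncated alternative yields at most $-1$, both before and after truncation.

So for $\beta\in\beta(Z)$, the operator $U_\beta$ preserves the unit ball and its orbits there converge. The continuous functions $(\beta,y)\mapsto\|U_\beta^{n+1}y-U_\beta^ny\|$ decrease to zero on a compact set. By Dini's theorem they are everywhere at most $1/(2c_0)$ for some $n=n_1$.

By (6.1) and homogeneity, $\operatorname{dist}(U^{n_1}y,Z)\le\frac12\operatorname{dist}(y,Z)$ for all $y$. Since $\|y-U^\infty y\|\le2\operatorname{dist}(y,Z)$ and $0\in Z$, we obtain

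$$\|U^{kn_1}y-U^\infty y\|\le2^{1-k}\|y\|.\tag{6.2}$$

II) Let $v=L(x^0)$. In the notation of lemma 2.1(b),

$$Q(ng^*+v+y)_i-(n+1)g_i^*-v_i=\max_k\{na_i^k+b_i^k+P_i^ky\}.$$

Hence there are $n_0$ and $\delta>0$ such that, for $n\ge n_0$ and $\|y\|\le\delta$, the right side equals $U(v)y_i=\max\{P_i^ky\mid a_i^k=b_i^k=0\}$. This is the "third phase" operator of [14].

Increase $n_0$ so that $y=Q^{n_0}x-n_0g^*-v$ has norm at most $\delta$ for all $x$ near $x^0$. Then

$$Q^{n_0+n}x-(n_0+n)g^*-v=U(v)^ny.$$

By lemma 2.1(a), part I) applies to a power $U=U(v)^J$. For $x\in W$, the limit $L(x)-v$ is fixed by $U(v)$, so the error is non-increasing after time $n_0$. The assertion now follows from (6.2). □

Let $\lambda(X)$ be the largest eigenvalue of a real symmetric matrix $X$. It is convex, Lipschitz and semialgebraic. For $2\times2$ matrices it is a linear function plus a Euclidean norm, so by cor. 4.3 it is realizable on the whole space.

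For $3\times3$ matrices we use the fact that any two vectors span a maximal eigenspace. FAWZI [6] used this geometry to exclude second-order cone representations. Related indecomposability arguments give the depth bounds for networks in [3] and [15].

**THEOREM 6.2.** *On symmetric $3\times3$ matrices, $\lambda$ is realizable on some neighbourhood of $X_0$ if and only if the largest eigenvalue of $X_0$ is simple.*

**PROOF.** Suppose it is simple. Near $X_0$, $\lambda$ is analytic with gradient $vv^T$, where $v$ is the unit eigenvector. The map $X\mapsto v$ is a submersion into the sphere, so the Hessian has rank 2, and th. 4.2 applies.

Now suppose it is multiple and that (1.3) holds near $X_0$. After moving $X_0$ slightly, the multiplicity is two. Orthogonal conjugation, positive scaling and adding multiples of the identity preserve realizability. So we may assume $X_0=-e_3e_3^T$.

Put $F(X)=Q^nx(X)_i-ng_i^*$. By lemma 6.1 there is a ball $\mathcal B$ of Frobenius radius $2\delta$ about $X_0$ on which

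$$|F-\lambda|\le\varepsilon:=c\theta^n.$$

We take $n$ large. All $O$-constants below are independent of $n$ and of the indices.

I) *A family of policies.* Let $V=1+n\sum_j|K(j)|$ and $s_a=a/V$ for $a=1,\dots,V$. For a small fixed $\eta>0$, let $v_a$ and $u_{ab}$ be the unit vectors in the directions

$$(1,\;s_a,\;\eta s_a^2)\qquad\text{and}\qquad(\eta s_as_b,\;-\eta(s_a+s_b),\;1).$$

Then $u_{ab}$ is orthogonal to $v_a$ and $v_b$, and $|u_{bb'}\cdot v_a|^{-1}=O(V^2)$ for distinct $a,b,b'$. Choose $\eta$ so that every $-u_{ab}u_{ab}^T$ is within $\delta/2$ of $X_0$.

For each $a$, pick some $b\neq a$ and put $X_a=\frac\delta2v_av_a^T-u_{ab}u_{ab}^T$. Its top eigenvector is $v_a$, with spectral gap $\delta/2$. Hence $\lambda(X)\le v_a^TXv_a+O(\|X-X_a\|_2^2)$.

Let $\pi_a$ be an optimal pure Markov $n$-period policy for the terminal reward $x(X_a)$. Let $y_a(X)$ be its expected reward from state $i$ with terminal reward $x(X)$, less $ng_i^*$. The affine function $y_a(X)-v_a^TXv_a$ is at least $-\varepsilon$ at $X_a$, and at most $\varepsilon+O(\|X-X_a\|_2^2)$ on $\mathcal B$. Testing at distance $\varepsilon^{1/2}$ from $X_a$ bounds its slope, and gives

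$$y_a(X)=v_a^TXv_a+O(\varepsilon^{1/2}),\qquad X\in\mathcal B.\tag{6.3}$$

II) *Two policies at one node.* A node $w$ is a pair (time, state). Let $\mu_a(w)$ be the probability that $\pi_a$ visits $w$. Let $y_a^w(X)$ be its expected reward from $w$ on, with linear part $\operatorname{tr}(Y_a^wX)$ and $Y_a^w$ symmetric. Let $F^w(X)$ be the optimal reward from $w$ on.

A controller may follow $\pi_a$ and switch to an optimal continuation upon visiting $w$. Therefore $0\le\mu_a(w)(F^w-y_a^w)\le F-y_a$, and so

$$\min(\mu_a(w),\mu_b(w))\,|y_a^w-y_b^w|\le\max(F-y_a,\,F-y_b).\tag{6.4}$$

Let $u=u_{ab}$, let $z$ be a unit vector, and let $\tau=\pm\varepsilon^{1/4}$. Evaluate (6.4) at

$$X=-uu^T+\tau(uz^T+zu^T)=-(u-\tau z)(u-\tau z)^T+\tau^2zz^T.$$

Here $\lambda(X)\le\tau^2$ and $v_a^TXv_a=v_b^TXv_b=0$. By (6.3), the right side of (6.4) is $O(\varepsilon^{1/2})$. Comparing the two signs of $\tau$ yields

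$$\min(\mu_a(w),\mu_b(w))\,\|(Y_a^w-Y_b^w)u_{ab}\|_2=O(\varepsilon^{1/4}).\tag{6.5}$$

III) *A policy with a companion at every node.* For each non-terminal node and each alternative used there, discard one policy that visits the node with the largest probability among all $\pi_b$ using that alternative. At most $V-1$ policies are discarded, so some $\pi_a$ remains. At each non-terminal $w$ there is then an index $b(w)\ne a$ such that $\pi_{b(w)}$ uses the same alternative as $\pi_a$, and $\mu_{b(w)}(w)\ge\mu_a(w)$.

For $b\ne a$, let $p_b$ be the vector in the span of $v_a,v_b$ with $p_b\cdot v_a=1$ and $p_b\cdot v_b=0$. Put

$$\alpha_b(w)=p_b^T(Y_a^w-Y_b^w)p_b.$$

For distinct $b,b'\ne a$, let $p=u_{bb'}/(u_{bb'}\cdot v_a)$, so that $\|p\|_2=O(V^2)$. The vector $p_b$ is the orthogonal projection of $p$ on the span of $v_a,v_b$. Thus $p-p_b$ is a multiple of $u_{ab}$, and similarly for $b'$. We have the identities

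$$p^T(Y_a^w-Y_b^w)p-\alpha_b(w)=(p+p_b)^T(Y_a^w-Y_b^w)(p-p_b),$$

$$p^T(Y_a^w-Y_b^w)p-p^T(Y_a^w-Y_{b'}^w)p=p^T(Y_{b'}^w-Y_b^w)p.$$

Applying (6.5) to the pairs $(a,b)$, $(a,b')$ and $(b,b')$ gives

$$\min(\mu_a(w),\mu_b(w),\mu_{b'}(w))\,|\alpha_b(w)-\alpha_{b'}(w)|=O(V^4\varepsilon^{1/4}).\tag{6.6}$$

IV) *The contradiction.* Put $\alpha(w)=\alpha_{b(w)}(w)$ at non-terminal nodes. At terminal nodes every $\alpha_b$ vanishes, and we put $\alpha=0$. Let $P(w,w')$ be the transition probabilities of $\pi_a$. Since $\pi_a$ and $\pi_{b(w)}$ agree at $w$,

$$\alpha(w)=\sum_{w'}P(w,w')\,\alpha_{b(w)}(w').$$

For non-terminal $w'$, the number $\mu_a(w)P(w,w')$ is at most each of $\mu_a(w')$, $\mu_{b(w)}(w')$ and $\mu_{b(w')}(w')$. By (6.6), the expectation of $\alpha$ under $\pi_a$ therefore changes by $O(V^4\varepsilon^{1/4})$ per period.

At the initial node this gives $\alpha=O(nV^4\varepsilon^{1/4})$. At the same node, (6.3) gives $\alpha=1+O(V^4\varepsilon^{1/2})$. As $V=O(n)$ and $\varepsilon=c\theta^n$, these estimates are incompatible for large $n$. □

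**REMARK.** These results do not characterize all realizable functions. We do not know whether any analytic non-algebraic function, such as $e^t$, is realizable on an interval. Nor do we know whether every convex polynomial is realizable near points where the rank of its Hessian drops.
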